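# Logarithmic-Size Timestamps for Prophecy-Based Verification of Programs with Boundedly Many Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagatomi et al. reduce the safety of message-passing programs to constrained Horn clause (CHC) solving by prophesying the messages of each FIFO channel. To make the reduction complete, they give every message an unbounded integer timestamp. We determine how many bits a timestamp needs when threads keep only finite timing information. If every execution creates at most $k$ senders in total, then $3k^2$ different timestamps suffice for a sound and complete reduction, however long the executions and queues become. If senders are never cloned, $3k$ suffice. The reduction is polynomial in $k$ and the program size. Conversely, a reduction of the same shape whose finite-state timing constraints do not read program data needs, in the worst case, $k-1$ and $\lfloor k/4\rfloor$ timestamps, respectively. For such reductions the optimal size is therefore $\Theta(\log k)$ bits, and $\log_2k\pm O(1)$ bits without cloning.

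## 1 Introduction

We study how much timing information a prophecy about a channel has to contain. Nagatomi, Katsura, Kobayashi, Matsushita and Sakayori [12] translate a message-passing program into CHCs by guessing, when a channel is created, the list of all messages it will carry. Each thread is then checked against the guess separately. Because a guess can justify itself, they also guess an integer timestamp for each message and require time to increase from cause to effect.

These timestamps are strictly increasing along each list, so their number grows with the length of the execution. It is not evident that they can be reused. Queues are unbounded, so an arbitrarily old message may still be waiting, and channels may run at arbitrarily different and changing speeds. We ask whether finitely many timestamps are enough and, if so, how many are needed.

```rust
fn worklist(n: usize) {
    let (s, r) = channel();
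    for _ in 0..n { s.send(0).unwrap(); }
    loop {
        let v = r.recv().unwrap();
        if v != 0 { s.send(v).unwrap(); }  // put the job back
        assert!(v == 0);
    }
}
```
**Figure 1.** A safe program with a self-fulfilling prophecy.

The program in Figure 1 shows the problem and the beginning of a solution. It receives $n$ zeros and then blocks, so it is safe. Without timestamps, however, the prophecy $[0;\dots;0;1]$ yields a false alarm: the thread receives $1$, fulfils the prophecy by sending $1$, and fails.

Now give each message a single bit. The thread remembers the bit $q$ of the last message it received and attaches $1-q$ to whatever it sends. The clauses that describe failing runs become the following, with $q,t\in\{0,1\}$.

$$
\begin{aligned}
&\bot\Leftarrow \mathit{Fill}(0,0,n,l,l).\\
&\mathit{Fill}(q,i,n,(1-q,0)::s,r)\Leftarrow i<n\land \mathit{Fill}(q,i+1,n,s,r).\\
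&\mathit{Fill}(q,i,n,s,r)\Leftarrow i\ge n\land \mathit{Loop}(q,s,r).\\
&\mathit{Loop}(q,s,(t,0)::r)\Leftarrow \mathit{Loop}(t,s,r).\\
&\mathit{Loop}(q,[(1-t,v)],(t,v)::r)\Leftarrow v\neq0.
\end{aligned}
$$

A refutation would need the last entry of $l$ to equal both $(t,v)$ and $(1-t,v)$, so the system is satisfiable. A message that causes itself now contradicts itself, while real executions are not restricted.

This device is close to a colouring test of Bollig, Fortin and Gastin [2] for fixed points of monotone maps. It handles one cycle of channels. A program with $k$ senders can have exponentially many such cycles, so repeating the device costs exponentially many bits per message. We show that logarithmically many bits handle all cycles at once.

We make the following contributions. Throughout, $k$ bounds the total number of senders, including clones, that one execution creates.

- **A reduction with finitely many timestamps.** We give a sound and complete reduction with $3k^2$ timestamps, or $3k$ for programs that do not clone. Threads keep polynomially many bits of timing information. No bound on execution length, queue length or relative speed is assumed.
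- **Matching lower bounds on the number of bits.** We define *clocks*, which generalize the data-independent timing constraints of [12]. A finite clock needs $\Omega(k)$ timestamps, even for one fixed set of function definitions without cloning. In particular, the bound on senders cannot be dropped.

Section 2 recalls the language. Section 3 presents the reduction and Section 4 the lower bounds. Sections 5 and 6 discuss variations and related work, and Section 7 concludes. The proofs are in Appendices A and B.

## 2 Target Language

We use the language of [12]. A *program* $P=(D,f(\vec a))$ consists of a set $D$ of first-order function definitions $f(\vec x)=M$ and a *main call* with integer arguments. Bodies have the following forms, where $a$ ranges over expressions.

$$
\begin{aligned}
M::={}&\mathtt{fail}\mid()\mid f'(\vec a)\mid\mathtt{if}\ a\ \mathtt{then}\ f_1(\vec a_1)\ \mathtt{else}\ f_2(\vec a_2)\mid\mathtt{spawn}\ f_1(\vec a_1);f_2(\vec a_2)\\
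\mid{}&\mathtt{send}\ a\ \mathtt{on}\ s;f'(\vec a)\mid\mathtt{let}\ y=\mathtt{recv}\ r\ \mathtt{in}\ f'(\vec a)\\
\mid{}&\mathtt{let}\ (s,r)=\mathtt{new}\ \mathtt{in}\ f'(\vec a)\mid\mathtt{let}\ s_1=\mathtt{clone}\ s\ \mathtt{in}\ f'(\vec a)
\end{aligned}
$$

A variable holds an integer, a sender or a receiver. All programs are assumed to be well typed. Senders and receivers are linear: unless the body is `fail` or `()`, each one in scope is passed on exactly once.

A channel is an unbounded FIFO queue of integers. The statement `new` creates an empty channel with one sender and one receiver, and `clone` adds a sender to an existing channel. Sending appends to the queue. Receiving removes the head, and blocks while the queue is empty. Threads are interleaved arbitrarily.

A program is *safe* if no execution reaches `fail`. The number of senders that an execution *creates* is its number of `new` and `clone` steps. We call $D$ *clone-free* if it does not contain `clone`.

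## 3 Reduction to CHC Solving

### 3.1 Preliminary: Clocks

We keep the shape of the translation in [12] and make its treatment of time a parameter. Each function $f$ becomes a predicate $F(b,q,\vec x)$, where $b$ is a failure flag and $q$ is a timing state. Senders and receivers become lists of pairs $(t,v)$, where $v$ is a value. We call $t$ a *tag*, as it need no longer denote a time.

In Figure 2, $\vec s$ lists the senders among $\vec x$, and $\mathit{Merge}(s_1,s',s)$ says that $s$ is an interleaving of $s_1$ and $s'$. The *stop clause* in the second row lets a derivation abandon a thread that sends nothing more. The list chosen at `new` is the *prophecy* of the channel.

| Body of $f$ | Clause |
|---|---|
| `fail` | $F(\mathit{true},q,\vec x)\Leftarrow\vec s=[\,]\land C(q)$ |
| any | $F(\mathit{false},q,\vec x)\Leftarrow\vec s=[\,]\land C(q)$ |
| call | $F(b,q,\vec x)\Leftarrow F'(b,q',\vec a)\land C(q,q')$ |
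| `if` | two clauses as for a call, guarded by $a\ne0$ and $a=0$ |
| `spawn` | $F(b_1\lor b_2,q,\vec x)\Leftarrow F_1(b_1,q_1,\vec a_1)\land F_2(b_2,q_2,\vec a_2)\land C(q,q_1,q_2)$ |
| `send` | $F(b,q,\vec x)\Leftarrow s=(t,a)::s'\land F'(b,q',[s'/s]\vec a)\land C(q,t,q')$ |
| `recv` | $F(b,q,\vec x)\Leftarrow r=(t,y)::r'\land F'(b,q',[r'/r]\vec a)\land C(q,t,q')$ |
| `new` | $F(b,q,\vec x)\Leftarrow s=r\land F'(b,q',\vec a)\land C(q,\mathit{tags}(s),q')$ |
| `clone` | $F(b,q,\vec x)\Leftarrow\mathit{Merge}(s_1,s',s)\land F'(b,q',[s'/s]\vec a)\land C(q,q')$ |
| main call | $\bot\Leftarrow F(\mathit{true},q,\vec a)\land C(q)$ |

**Figure 2.** The translation. Each clause has its own relation $C$.

**Definition 1.** A *clock* $\mathcal C$ for $D$ consists of a nonempty set $\Gamma$ of tags, a set $Q$ of states, and a choice of the relations $C$ in Figure 2 that does not depend on the arguments of the main call. We write $[\![P]\!]_{\mathcal C}$ for the resulting system.

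The clock is *finite* if $\Gamma$ and $Q$ are finite and, for all $q,q'$, the tag sequences allowed at each `new` form a regular language. It is *$k$-exact* if, for every program $P=(D,f(\vec a))$ whose executions all create at most $k$ senders, $[\![P]\!]_{\mathcal C}$ is satisfiable exactly when $P$ is safe.

Regular conditions on lists are definable by CHCs, so a finite clock yields an ordinary system of CHCs.

**Example 2.** The translation of [12] is the clock with $\Gamma=Q=\mathbb Z$ that requires $q\le t=q'$ at `send`, $t<q'\land q\le q'$ at `recv`, and strictly increasing tags at `new`. Except at `send` and `recv`, the state is copied. The *untimed* translation has one tag, one state and no constraints.

### 3.2 A Finite Clock

We now define a clock $\mathcal C_k$ for each $k\ge1$. It associates a long *stamp* with every message. Stamps do not appear in the lists, but are recovered from the short tags.

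**Stamps.** Let $d=3k^2$ and $\Sigma=\{1,\dots,3k\}$. Appendix A.3 fixes a block length $B=O(k^4\log2k)$. Put $R=42dB$ and

$$T=\bigl(\mathbb Z_{k+1}\times\{0,\dots,R-1\}\bigr)^d .$$

A stamp is an element $(c_1,h_1,\dots,c_d,h_d)$ of $T$. We write $\sigma\prec\sigma'$ if $\sigma\ne\sigma'$ and the first coordinate in which they differ is either

- some $c_i$, with $c_i'=c_i+1$ in $\mathbb Z_{k+1}$; or
- some $h_i$, with $h_i'>h_i$.

This relation is not transitive.

**Readers.** Appendix A.3 also defines a map $\mathit{dec}:\Sigma^B\to T^B$. A *reader* is a deterministic transducer whose states are pairs $(w,w')$ with $w\in\Sigma^B$ and $w'\in\Sigma^{<B}$. On a letter $g$, it outputs entry number $|w'|+1$ of $\mathit{dec}(w)$. It then moves to $(w,w'g)$, or to $(w'g,\varepsilon)$ if $|w'g|=B$. It also remembers its latest output, if there is one.

Thus each block of $B$ letters determines the stamps of the *next* block. Two readers with the same initial state and input agree, even if one of them stops in the middle of a block.

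**Tags and states.** Senders are given *names* from $\{1,\dots,k\}$. A tag is a pair $(x,g)$ of a name and a letter of $\Sigma$. A state consists of:

1. a *table* $w_1,\dots,w_k\in\Sigma^B$;
2. a set of free names, and a name for each of at most $2k$ channel parameters;
3. two readers $\mathit{out}_x$ and $\mathit{in}_x$ for each name $x$.

At the main call, the table is arbitrary, all names are free, and both readers for $x$ are in state $(w_x,\varepsilon)$.

**Constraints.** The state of the head is copied to the atoms of the body, and names follow the parameters. The following changes and checks are made.

- At `spawn`, the free names are partitioned between the two threads.
- At `clone`, a free name is used up and given to the new sender.
- At `send` through a sender named $x$, the tag must have the form $(x,g)$, and $g$ is fed to $\mathit{out}_x$. Its output $\sigma'$ must satisfy $\sigma\prec\sigma'$ for every stamp $\sigma$ that the $2k$ readers remembered before this step.
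- At `recv` of a tag $(x,g)$, the letter $g$ is fed to $\mathit{in}_x$.
- At `new`, a free name is used up and given to both endpoints. An automaton scans the tags of the prophecy with $k$ fresh readers, started in the states $(w_x,\varepsilon)$. On a tag $(x,g)$, it feeds $g$ to reader $x$. The output $\sigma'$ must satisfy $\sigma\prec\sigma'$ for every stamp $\sigma$ that these $k$ readers remembered before.

If $D$ is clone-free, the name in a tag is always the name of the endpoint being used or created. We then omit it and take $\Gamma=\Sigma$.

### 3.3 Properties of the Translation

**Theorem 3 (Soundness and Completeness).** *Let $P=(D,f(\vec a))$ be a program and let $k\ge1$. Then $[\![P]\!]_{\mathcal C_k}$ is unsatisfiable if and only if some execution of $P$ that creates at most $k$ senders reaches* `fail`. *In particular, $\mathcal C_k$ is $k$-exact.*

*The clock has $3k^2$ tags, or $3k$ tags if $D$ is clone-free. Its states have $O(k^5\log^22k)$ bits. The system can be written as CHCs in time polynomial in $k$ and the size of $P$.*

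Appendix A contains the proof, which has three main steps.

First, an untimed derivation describes a real execution when a certain causality graph is acyclic. By the FIFO discipline, this graph is a union of $3k^2$ monotone maps. It follows that if it has a cycle, then it has one of length at most $k$. The relation $\prec$ has no such cycles.

Second, every acyclic causality graph can be stamped consistently with $\prec$. We cut the execution into nested windows and dispose of one monotone map at each level of nesting.

Third, the stamps must fit into the tags. We stretch the time axis so that every block of $B$ consecutive messages of a sender lies on a uniform grid of about $kB$ points. Such a block is described by about $\log_2\binom{kB}{B}\le B\log_2(ek)$ bits, and its stamps cost little more. Blocks of different senders overlap arbitrarily, so we find the stretching by solving one linear system for all of them.

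## 4 Lower Bounds

The next theorem allows arbitrarily large finite state sets, and clocks tailored to both $D$ and $k$.

**Theorem 4.** *There are fixed sets of definitions $D_{\rm ring}$ and $D_{\rm clone}$, the first of them clone-free, such that for every $k\ge1$:*

1. *every finite $k$-exact clock for $D_{\rm ring}$ has at least $\lfloor k/4\rfloor$ tags;*
2. *every $k$-exact clock for $D_{\rm clone}$ has at least $k-1$ tags.*

The proof is in Appendix B. In $D_{\rm ring}$, two groups of threads deadlock unless they use their channels in the same order, and the tags must identify that order. The program $D_{\rm clone}$ has a single channel, and the tags must tell its senders apart.

**Corollary 5.** *In the worst case over $D$, the least number of bits per tag of a finite $k$-exact clock is $\Theta(\log k)$. In the worst case over clone-free $D$, it is $\log_2k\pm O(1)$. Neither $D_{\rm ring}$ nor $D_{\rm clone}$ has a finite clock that is sound and complete for all arguments of the main call.*

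## 5 Discussion

### 5.1 Variations of Message-Passing Semantics

Nagatomi et al. [12] consider two weaker orders of delivery. These behave differently with respect to finite clocks.

For *per-sender FIFO* delivery, they drop the sortedness condition at `new`. We likewise drop the automaton at `new`, together with the edges of kind 3 defined in Appendix A.1. Lemmas 7–9 are unaffected. The remaining graph is acyclic exactly when their integer timestamps exist. Indeed, every cycle contains an edge of kind 2, along which timestamps increase strictly, while no edge decreases them. Conversely, twice the rank in a topological order is a valid timestamp. So our clock can replace theirs on derivations with at most $k$ senders.

For *unordered* delivery, prophecies are multisets, and finitely many tags do not suffice even for one sender. Appendix B ends with the proof. Finite clocks thus depend on the order in the queues.

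### 5.2 Limitations

We have not implemented $\mathcal C_k$. Its states are large, and we do not claim that present solvers benefit from it. Small topologies admit much simpler clocks, as Figure 1 suggests.

Our bounds concern the tags, and the optimal size of states remains open. With cloning, we determine the number of bits up to a factor of about two. The exact growth of the number of tags, between $k-1$ and $3k^2$, also remains open.

## 6 Related Work

The translation that we parameterize is due to Nagatomi et al. [12], who build on the prophecies of RustHorn [11]. Their timestamps are logical clocks in the sense of Lamport [10]. That separate channel histories lose causal information was observed for dataflow networks by Brock and Ackerman [4]. Jonsson [7] restores it by using interleaved traces. An encoding with traces, or with padded lists, has a different shape from Figure 2 and is outside the scope of Theorem 4.

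The closest technical work is by Bollig, Fortin and Gastin [2, 3]. They show that nondeterministic finite-state processes with unbounded FIFO channels can maintain their latest information about each other, and can check every first-order property of an execution. They exploit the monotonicity of FIFO paths, and [2, Lemma 13] tests for fixed points by colouring events. Our introductory example and Lemma 7 rest on the same idea. Their message sequence charts are acyclic by definition, whereas acyclicity is what we have to check. Moreover, their test spends separate bits on each path expression. The main new step here is to check all cycles with an optimal, logarithmic number of bits per message.

Nested cyclic orders like $\prec$ come from the bounded timestamps of Israeli and Li [6]. Their labels must order all the items that are alive at one moment, and the number of such items is bounded. In our setting arbitrarily many messages are alive, but tags may be guessed with knowledge of the future.

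A clock also resembles a proof-labeling scheme [8]. In that model, certifying that an arbitrary $n$-vertex graph is cycle-free takes $\Theta(\log n)$ bits per vertex. Ostrovsky, Perry and Rosenbaum [13] shorten labels by spreading them over blocks, as our readers do. Their bounds still depend on $n$, which corresponds to the length of an execution. Our two lower bounds adapt the standard fooling-set [9] and edge-crossing [13] arguments.

Finally, the compression borrows two classical ideas. Representing an interval by a grid point inside it is the principle of Gilbert–Moore coding [5]. Obtaining a weight that dominates its own local averages from a geometric series of operators is the iteration of Rubio de Francia [14].

## 7 Conclusion

We have shown that the integer timestamps in the prophecy-based reduction can be replaced by a finite clock whenever executions create boundedly many senders. For $k$ senders, $\Theta(\log k)$ bits per message are sufficient and, for finite clocks, necessary in the worst case. Without cloning, the optimal number of timestamps lies between $\lfloor k/4\rfloor$ and $3k$.

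## References

1. N. Bjørner, A. Gurfinkel, K. McMillan, A. Rybalchenko. Horn clause solvers for program verification. *Fields of Logic and Computation II*, LNCS 9300, 2015.
2. B. Bollig, M. Fortin, P. Gastin. Gossiping in message-passing systems. arXiv:1802.08641, 2018.
3. B. Bollig, M. Fortin, P. Gastin. It is easy to be wise after the event: Communicating finite-state machines capture first-order logic with "happened before". CONCUR 2018.
4. J. D. Brock, W. B. Ackerman. Scenarios: A model of non-determinate computation. *Formalization of Programming Concepts*, LNCS 107, 1981.
5. E. N. Gilbert, E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal* 38, 1959.
6. A. Israeli, M. Li. Bounded time-stamps. *Distributed Computing* 6, 1993.
7. B. Jonsson. A fully abstract trace model for dataflow and asynchronous networks. *Distributed Computing* 7, 1994.
8. A. Korman, S. Kutten, D. Peleg. Proof labeling schemes. *Distributed Computing* 22, 2010.
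9. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
10. L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Communications of the ACM* 21(7), 1978.
11. Y. Matsushita, T. Tsukada, N. Kobayashi. RustHorn: CHC-based verification for Rust programs. *ACM TOPLAS* 43(4), 2021.
12. T. Nagatomi, M. Katsura, N. Kobayashi, Y. Matsushita, K. Sakayori. Prophecy-based automated verification of message-passing programs. CONCUR 2026. arXiv:2606.28066.
13. R. Ostrovsky, M. Perry, W. Rosenbaum. Space-time tradeoffs for distributed verification. arXiv:1605.06814, 2016.
14. J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *American Journal of Mathematics* 106, 1984.

## A Proof of Soundness and Completeness

### A.1 Derivations and Causality Graphs

A *derivation* is a finite tree of ground instances of the clauses in Figure 2, with true constraints, that derives the body of the goal clause. The system is unsatisfiable exactly when a derivation exists (see, e.g., [1]). We treat $\mathit{Merge}$ and the relations $C$ as constraints. At each `clone` node, we fix an interleaving that witnesses $\mathit{Merge}$.

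Each `new` or `clone` node creates one sender. By linearity, every sender and every receiver travels along a single downward path that ends at a leaf. A *message* is a `send` node. The *chain* $M_x$ is the set of messages of sender $x$, ordered along its path.

Sender lists are empty at the leaves. Following the fixed interleavings therefore identifies the entries of a prophecy with the messages of that channel's senders, and the prophecy is an interleaving of their chains. The $i$-th `recv` node of the channel's receiver *receives* the $i$-th entry.

For a message $m$ and a sender $x$, we define three predecessors of $m$, each of which may be undefined:

1. the last message of $M_x$ that is a proper ancestor of $m$;
2. the last message of $M_x$ that is received at a proper ancestor of $m$;
3. the last message of $M_x$ that precedes $m$ in the prophecy containing $m$.

For senders $x,y$, each of the three kinds gives a partial map $\lambda:M_y\rightharpoonup M_x$. We call it a *link*, and say that it *touches* $x$ and $y$. As $m$ advances along $M_y$, the set of candidates in each definition only grows. Hence

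$$m\le m'\text{ and }\lambda(m)\text{ defined}\quad\Longrightarrow\quad\lambda(m')\text{ defined and }\lambda(m)\le\lambda(m').\tag{1}$$

The *causality graph* has the messages as vertices and an edge $\lambda(m)\to m$ whenever $\lambda(m)$ is defined. The edges of kind 1 include those between consecutive messages of a chain. With at most $k$ senders, there are at most $d=3k^2$ links.

**Lemma 6.** *A program has a failing execution that creates at most $k$ senders if and only if it has an untimed derivation with at most $k$ senders and an acyclic causality graph.*

*Proof.* Given a failing execution, make a node for each step, whose children are the next steps of the threads that continue it. Terminated and unfinished threads end in stop clauses. The flag is true on the path to the failing step.

At each node, give a sender the list of values sent from then on through it or through senders later derived from it by cloning, in execution order. Give a receiver the list of all values ever sent on its channel, without those already received. This is a derivation, and every edge of its causality graph goes forward in the execution.

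Conversely, take a derivation with an acyclic causality graph. Form a graph on all its nodes, with edges from a node to its children, from a message to the node that receives it, and from a message to the next entry of its prophecy.

A cycle in this graph must use a non-tree edge, so it contains a message. Let $m,m'$ be consecutive messages on the cycle, possibly equal. Then $m$ is a proper ancestor of $m'$, or is received at one, or precedes $m'$ in a prophecy. In each case $m\le\lambda(m')$ for some link $\lambda$, so the causality graph has a nonempty path from $m$ to $m'$. Joining these paths contradicts acyclicity.

We may therefore execute the inner nodes in a topological order. The sends on a channel occur in the order of its prophecy. Its $i$-th receive occurs after the $i$-th send and after the earlier receives, so it is enabled and obtains the prophesied value. Since the flag at the root is true, some thread finally stands at a `fail` leaf. Both constructions preserve the number of senders. ∎

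**Lemma 7.** *If a causality graph with at most $k$ senders has a cycle, then it has a closed walk of length between $1$ and $k$.*

*Proof.* Write $m\leadsto m'$ if some link $\lambda$ satisfies $m\le\lambda(m')$ in the chain of $m$. Every edge is such a step. Take a shortest closed walk $m_0\leadsto m_1\leadsto\dots\leadsto m_r=m_0$ with $r\ge1$, and read indices modulo $r$.

Suppose that $m_i\le m_j$ lie in the same chain and $i\ne j$. Then $m_i\leadsto m_{j+1}$, and continuing from $m_{j+1}$ to $m_i$ gives a shorter closed walk. So the chains are distinct and $r\le k$.

Choose links with $m_{i-1}\le\lambda_i(m_i)$, and put $\varphi=\lambda_1\circ\dots\circ\lambda_r$. This map satisfies (1), and repeated use of (1) gives $m_0\le\varphi(m_0)$. Hence all terms of $m_0\le\varphi(m_0)\le\varphi^2(m_0)\le\cdots$ are defined. The chain is finite, so $\varphi$ has a fixed point. Following the $r$ links from that point traces a closed walk of length $r$ backwards. ∎

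### A.2 Proof of Completeness

A *decoration* of an untimed derivation consists of distinct names in $\{1,\dots,k\}$ for its senders, a table, and a letter for each message. We identify senders with their names. The decoration defines a stamp $\ell(m)$ for each $m\in M_x$: start a reader in $(w_x,\varepsilon)$, feed it the letters of $M_x$ in order, and take its output at $m$. The decoration is *valid* if $\ell(u)\prec\ell(v)$ for every edge $u\to v$.

**Lemma 8.** *An untimed derivation is obtained by erasing the tags and states of a derivation for $\mathcal C_k$ if and only if it has a valid decoration.*

*Proof.* Names are used up and partitioned, so a derivation for $\mathcal C_k$ names its senders injectively. Conversely, any injective naming is realized by passing to each subtree the names of the senders created in it. The table is the same at all nodes, and the tag of a message consists of its sender's name and its letter. Given these data, the readers at every node are determined. It remains to identify the checks.

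The messages of $M_x$ that are proper ancestors of a given node form a prefix of $M_x$. So do those received at its proper ancestors, because the receiver travels along one path and consumes a prefix of the prophecy. So do those before a given position in a prophecy.

Every reader for $x$ has therefore read a prefix of the letters of $M_x$. Just before a message $m$, the readers $\mathit{out}_x$ and $\mathit{in}_x$ remember the stamps of the predecessors of $m$ of kinds 1 and 2. Just before the entry of $m$, reader $x$ of the automaton at `new` remembers the stamp of its predecessor of kind 3. The checks are thus exactly the conditions $\ell(\lambda(m))\prec\ell(m)$. ∎

The relation $\prec$ has no closed walk of length between $1$ and $k$. To see this, consider the first coordinate that is not constant along a closed walk. Every step keeps or advances it, and some step advances it. A coordinate $h_i$ can then never return to its value, and a coordinate $c_i$ needs at least $k+1$ steps to do so.

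Now suppose that $[\![P]\!]_{\mathcal C_k}$ is unsatisfiable. By Lemma 8, some untimed derivation with at most $k$ senders has a valid decoration. Its causality graph has no closed walk of length between $1$ and $k$, so it is acyclic by Lemma 7. Lemma 6 gives a failing execution that creates at most $k$ senders. This direction holds for any map $\mathit{dec}$.

### A.3 Proof of Soundness

Cut each chain into *blocks* of $B$ consecutive messages, where the last block may be shorter. The following lemma is the core of the construction.

**Lemma 9.** *For every $k\ge1$ there are $B=O(k^4\log2k)$ and a map $\mathit{dec}:\Sigma^B\to T^B$, both computable in time polynomial in $k$, with the following property. Every acyclic causality graph with at most $k$ senders has a labelling $\ell$ by stamps such that:*

- *(a) $\ell(u)\prec\ell(v)$ for every edge $u\to v$;*
- *(b) the sequence of stamps of each block is a prefix of $\mathit{dec}(w)$ for some $w\in\Sigma^B$.*

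*Proof.* Let $B$ be a positive multiple of $20$, to be fixed at the end. Put $G=21kB/20$, and recall that $R=42dB$. Add empty links, if necessary, so that there are exactly $d$ links. Fix a topological order $<$ on the set $M$ of messages, which we may assume nonempty. It extends the order of every chain. Intervals and prefixes of $M$ refer to this order.

**Step 1: windows.** For an interval $I$ and a link $\lambda$, define

$$\mathit{src}_\lambda(I)=\{u\in I\mid u=\lambda(v)\text{ for some }v\in I\}.$$

We build a tree of intervals, called *windows*, with levels $0,\dots,d$. A window $W$ of level $i$ has a set $A(W)$ of $d-i$ *active* links. The root is $M$, with all links active.

Let $W$ have level less than $d$. Call an interval $I\subseteq W$ *full* if $|\mathit{src}_\lambda(I)|\ge B$ for every $\lambda\in A(W)$. Repeatedly cut off the shortest full prefix of what remains of $W$, as long as one exists. These prefixes, and the remainder if it is nonempty, are the children of $W$. Only the last child can fail to be full.

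Each child $W'$ has a link $\lambda\in A(W)$ with $|\mathit{src}_\lambda(W')|\le B$. This is clear if $W'$ is not full. Otherwise, deleting its last message $v$ leaves some active $\lambda$ with fewer than $B$ sources. Since edges go forward, restoring $v$ adds at most the source $\lambda(v)$. Choose such a link and set

$$A(W')=A(W)\setminus\{\lambda\},\qquad S(W')=\mathit{src}_\lambda(W').$$

We shall use the following fact.

> (∗) If an edge $u\to v$ of a link $\lambda\in A(W)$ lies in $W$, then $u$ and $v$ lie in the same child of $W$ or in consecutive children.

Otherwise, some child lies strictly between them. It is full, so it contains an edge $u'\to v'$ of $\lambda$. Then $v'<v$ and $\lambda(v')=u'>u=\lambda(v)$, contrary to (1).

**Step 2: stretching time.** For a block $\beta$, let $\bar\beta$ be the interval of $M$ from its first to its last message. Let $\beta(m)$ be the block of $m$. We seek weights $\mu:M\to\mathbb R_{>0}$, extended additively to sets, such that

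$$\mu(m)=\frac{\mu(\overline{\beta(m)})}{G}+\Bigl(1+\sum_{W:\,m\in S(W)}\frac{\mu(W)}{R}\Bigr).\tag{2}$$

This is a linear system $\mu=\mathbf 1+K\mu$ with a nonnegative matrix $K$. A message lies in $\bar\beta$ for at most one block $\beta$ of each chain, and each block has at most $B$ messages. It also lies in exactly $d$ windows $W$ of positive level, and $|S(W)|\le B$. So every column sum of $K$ is at most

$$\frac{kB}{G}+\frac{dB}{R}=\frac{20}{21}+\frac1{42}<1 .$$

Hence $\mu=\sum_{n\ge0}K^n\mathbf 1$ converges and is a positive solution.

Give the messages, in order, consecutive half-open segments of the real line, of lengths $\mu(m)$. An interval $I$ of $M$ then occupies a segment $[o(I),o(I)+\mu(I))$. Divide the segment of $m$ into a *slot* followed by a *pause*, whose lengths are the two summands of (2).

The *grid* of a block $\beta$ consists of the points

$$o(\bar\beta)+j\,\mu(\bar\beta)/G\qquad(j=0,\dots,G-1).$$

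The slot of $m\in\beta$ is half-open, lies in the segment of $\bar\beta$, and is exactly one grid step long. It therefore contains exactly one grid point. Call this point $\tau(m)$, and call its index $j(m)$.

If $u<v$, the whole pause of $u$ lies between $\tau(u)$ and $\tau(v)$. So $\tau$ is strictly increasing, and

$$u\in S(W)\text{ and }u<v\quad\Longrightarrow\quad\tau(v)-\tau(u)\ge\mu(W)/R.\tag{3}$$

**Step 3: stamps.** A window of positive level is *relevant* to a sender $x$ if some link active in its parent touches $x$. Let $m\in M_x$ and $1\le i\le d$, and let $W$ be the window of level $i$ that contains $m$. If $W$ is not relevant to $x$, put $c_i(m)=h_i(m)=0$. Otherwise, let $c_i(m)$ be the position of $W$ among its siblings, modulo $k+1$, and put

$$h_i(m)=\Bigl\lfloor R\,\frac{\tau(m)-o(W)}{\mu(W)}\Bigr\rfloor\in\{0,\dots,R-1\}.$$

These coordinates form $\ell(m)$.

To prove (a), take an edge $u\to v$ of a link $\lambda$. Suppose that both ends lie in a window $W$ of level $i-1$ with $\lambda\in A(W)$, and that their stamps agree before $c_i$. This holds for $i=1$. As $A(W)$ is nonempty, we have $i\le d$. The children of $W$ are relevant to the senders of both ends. By (∗), there are three cases.

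- The ends lie in consecutive children. Then $c_i(v)=c_i(u)+1$, so $\ell(u)\prec\ell(v)$.
- They lie in the same child and $h_i(u)<h_i(v)$. Then again $\ell(u)\prec\ell(v)$.
- They lie in the same child $W'$ and $h_i(u)=h_i(v)$. Then $u\notin S(W')$ by (3). Since $u\in\mathit{src}_\lambda(W')$, the link $\lambda$ is still active in $W'$, and the supposition holds for $i+1$.

No link is active at level $d$, so one of the first two cases eventually occurs.

**Step 4: describing a block.** Fix a block $\beta=(m_1,\dots,m_n)$ of $M_x$ and write $j_p=j(m_p)$. As $j_1<\dots<j_n$ and $n\le B$, the number of possible index sequences is at most

$$\sum_{n\le B}\binom Gn\le(eG/B)^B=(1.05\,ek)^B.\tag{4}$$

Let $N_i$ count the windows of level $i$ that meet $\beta$ and are relevant to $x$, and put $N_0=1$. A full relevant window contains at least $B$ messages of $M_x$, because $B$ distinct sources of a link have $B$ distinct targets. If such a window meets $\beta$, it must therefore contain $m_1$ or $m_n$. So at most two of the $N_i$ windows are full.

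Each of the others is the last child of its parent. The parent meets $\beta$, and it is relevant to $x$ or is the root, because active sets shrink down the tree. Hence $N_i\le N_{i-1}+2$, and

$$N_1+\dots+N_d\le d^2+2d.\tag{5}$$

Consider one of these windows, $W$, of level $i$. It contains the messages $m_p$ for a range of consecutive $p$. On that range, $c_i$ is constant and $z_p:=h_i(m_p)=\lfloor\alpha j_p+\gamma\rfloor$ for some reals $\alpha,\gamma$. We claim that there are integers $a,a'$ with

$$z_p=\lfloor(aj_p+a')/G^2\rfloor,\qquad|a|\le RG^2,\qquad|a'|\le2RG^3.\tag{6}$$

For a single message, take $a=0$ and $a'=z_pG^2$. Otherwise, a slope $\alpha$ admits a suitable $\gamma$ exactly when

$$|z_p-z_{p'}-\alpha(j_p-j_{p'})|<1\quad\text{for all }p,p'\text{ in the range},$$

and in that case $\gamma=\max_p(z_p-\alpha j_p)$ works. These slopes form a nonempty open subinterval of $(-R,R)$ whose endpoints are fractions with denominators less than $G$. Its length exceeds $1/G^2$, so it contains some $a/G^2$. The corresponding $\gamma$ is a multiple of $1/G^2$ with $|\gamma|\le R+RG\le2RG$. This proves (6).

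The contribution of $W$ to the stamps of $\beta$ is thus given by a *record*: the level $i$, the range, the value of $c_i$, and the integers $a,a'$. The number of possible records is at most

$$E=d\,B^2(k+1)(2RG^2+1)(4RG^3+1)=(dB)^{O(1)} .$$

By (5), the stamps of $\beta$ are determined by its index sequence and at most $d^2+2d$ records, since all coordinates not covered by a record are zero.

Now fix $B$ as the least positive multiple of $20$ with $(E+1)^{d^2+2d}\le1.05^B$. Then $B=O(d^2\log d)=O(k^4\log2k)$. By (4), the number of descriptions is at most

$$(1.05^2\,ek)^B\le(3k)^B=|\Sigma^B| .$$

The set of descriptions depends only on $k$. Number it in mixed radix, using the usual ranking of subsets for the index sequence. Define $\mathit{dec}(w)$ by reading $w$ as a number, computing the stamps of the corresponding description by (6), and padding to length $B$. Words that describe no sequence of stamps get a fixed default value. This takes time polynomial in $k$ and proves (b). ∎

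*Proof of Theorem 3.* Section A.2 proves one direction. For the other, suppose that a failing execution creates at most $k$ senders. Take the derivation given by Lemma 6 and the labelling given by Lemma 9, and name the senders injectively.

By (b), each block has a code word in $\Sigma^B$. Let $w_x$ be the code word of the first block of $M_x$. Let the $B$ letters of each block except the last spell the code word of the next block. All remaining letters and table entries are arbitrary. The readers then output exactly the stamps $\ell$, so the decoration is valid by (a). By Lemma 8, $[\![P]\!]_{\mathcal C_k}$ is unsatisfiable.

It remains to check the sizes. A state holds $O(k)$ words of at most $B$ letters, $O(k)$ stamps of $O(k^2\log2k)$ bits each, and $O(k)$ names. This gives $O(k^5\log^22k)$ bits, and the same bound holds for the automaton at `new`.

Represent states by tuples of $0/1$-valued arguments. The constraints on states and the transition relation of the automaton are decidable in polynomial time. The standard encoding of circuits turns them into formulas of polynomial size, with auxiliary $0/1$-valued variables in the clause bodies. The automaton becomes one recursive predicate over lists. ∎

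## B Proof of the Lower Bounds

*Proof of Theorem 4(1).* Put $h=\lfloor k/4\rfloor$. We may assume $h\ge2$. The main call of $D_{\rm ring}$ is $\mathit{main}(h,N,u,v)$, where $N>0$ is even and the integers $u,v$ encode words in $\{1,\dots,h\}^N$.

A *setup* loop starts the threads $V_1,U_1,\dots,V_h,U_h$ in this order, with the main thread continuing as $U_h$. The threads $U_i$ are given $u$ but not $v$, and the threads $V_i$ are given $v$ but not $u$. The loop creates $4h$ channels:

- a ring $U_1\to\dots\to U_h\to U_1$;
- a ring $V_1\to\dots\to V_h\to V_1$;
- *cross channels* $U_i\to V_i$ and $V_i\to U_i$ for each $i$.

The loop holds only a constant number of endpoints at a time, so one fixed set of definitions works for all $h$. Its control flow depends only on $h$.

All values sent are $0$. In each round $p=1,\dots,N$, a token goes once around each ring, starting and ending at thread number $1$. When $U_{u_p}$ holds its token, it sends on its outgoing cross channel if $p$ is odd, and receives from its incoming one if $p$ is even. When $V_{v_p}$ holds its token, it receives if $p$ is odd and sends if $p$ is even. When $U_1$ gets the token back after round $N$, it fails. No other thread can fail.

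If $u=v$, the rings can proceed in step and the program fails. If $u\ne v$, consider the first position at which they differ. The ring that should receive in that round waits on an empty queue. The other ring blocks in the following round or has finished. As $N$ is even, the $U$-ring never completes round $N$, so the program is safe.

Let a finite $k$-exact clock be given. For each $u$, choose a derivation $\delta_u$ for $\mathit{main}(h,N,u,u)$. In it, $U_1$ receives from $U_h$, so $\delta_u$ contains the entire setup.

Define the *signature* of $\delta_u$ to consist of the states at the setup nodes and at the roots of the $2h$ thread subtrees, together with the tagged prophecies of the cross channels. The number $c$ of these nodes depends only on $h$. Each round contributes at most one entry to these prophecies. So there are at most

$$|Q|^{c}\,(N+1)^{2h}\,|\Gamma|^N$$

signatures. If $|\Gamma|<h$, this is less than $h^N$ for large $N$. Then $\delta_u$ and $\delta_v$ have the same signature for some $u\ne v$.

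Take the $U$-subtrees and the prophecies of the $U$-ring from $\delta_u$. Take the $V$-subtrees and the prophecies of the $V$-ring from $\delta_v$. Join them by a setup with arguments $(h,N,u,v)$, using the common states and cross-channel prophecies.

The flags in the setup agree in $\delta_u$ and $\delta_v$, since only $U_1$ can fail. Each clock constraint in the setup involves only states and the tags of at most one channel, so it holds as it did in $\delta_u$ or in $\delta_v$. We obtain a derivation for the safe program $\mathit{main}(h,N,u,v)$, whose executions create at most $4h\le k$ senders. This contradicts $k$-exactness. ∎

*Proof of Theorem 4(2).* Put $n=k-1$, which we may assume positive. The main call of $D_{\rm clone}$ is $\mathit{main}(n,i,j)$ with $1\le i,j\le n$. Let $\pi$ exchange $i$ and $j$ and fix all other numbers.

The program creates one channel. For $p=1,\dots,n$, it clones the original sender, sends $p$ through the clone, and hands the clone to a thread that terminates at once. It then receives $n$ values and tests, with a single conditional each time, whether the $p$-th value is $\pi(p)$. It terminates at the first mismatch and fails if there is none. The program creates at most $k$ senders, and it is unsafe exactly when $i=j$.

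Take a derivation for $\mathit{main}(n,1,1)$. Its prophecy has the form $[(t_1,1);\dots;(t_n,n)]$. If $|\Gamma|<n$, then $t_i=t_j$ for some $i\ne j$. Exchange these two entries and change the arguments to $(n,i,j)$.

The $p$-th clone keeps the list $[(t_p,p)]$. After the $p$-th cloning, give the original sender the new prophecy without the entries of value at most $p$. Then all $\mathit{Merge}$ constraints hold. The sequence of tags is unchanged, and every conditional takes the same branch as before, so all clock constraints hold too. This is a derivation for the safe program $\mathit{main}(n,i,j)$, a contradiction. ∎

*Unordered delivery.* Finally, we prove the claim of Section 5.1. Here prophecies are multisets, and the constraint at `new` sees the multiset of tags. Modify the last program to use only the original sender, and to receive and test one value immediately after each send. The buffer never holds two values, so the program is again unsafe exactly when $i=j$.

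In a derivation for $\mathit{main}(n,1,1)$ with $n>|\Gamma|$, two entries $(t_i,i)$ and $(t_j,j)$ with $i\ne j$ have the same tag. Letting the $i$-th and $j$-th receives take each other's entries gives a derivation for the safe program $\mathit{main}(n,i,j)$. ∎
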